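# Spotting trendsetters by rescaling: A short proof of the shortest path formula for network games

Claude

*Autonomous unpublished manuscript*

***Abstract*—Logit dynamics on a finite network model the spread of a new technology among agents who usually choose a best response. Berry and Subramanian showed that, for a fixed observation time and vanishing noise, the transition probabilities decay at an exponential rate given by a shortest path problem. We give a short proof: after a diagonal rescaling the generator converges, and the theorem follows from continuity of the matrix exponential. The same step gives the leading constant, which refines the shortest path estimate of the first mover.**

## I. INTRODUCTION

When people benefit from using the same technology as their contacts, adoption spreads along the links of a social network. A standard model is a coordination game in which agents revise their choices by noisy best response [1], [2]. An observer who sees one configuration of this process may want to know who adopted first. Shah and Zaman [3] studied this question for epidemics, and Berry and Subramanian [4] posed it for network games. The main theorem of [4] states that, on a fixed network and at a fixed time, the low temperature decay rate of a transition probability is the cost of a shortest path between the two configurations.

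The proof in [4] uniformizes the chain and expands the probability as a sum over paths. One term gives a lower bound. The upper bound comes from erasing loops, counting paths and applying the principle of the largest term. A shorter version in Appendix II of [4] bounds every path by the best one and counts paths with an adjacency matrix. These are the only earlier proofs we know. Both need two matching estimates, and neither determines the leading constant, which [4] leaves for future work.

We replace the two estimates by one identity. The probability, multiplied by the reciprocal of its expected exponential order, is an entry of the exponential of a matrix that *converges* as the noise vanishes. No paths are counted, and there is no upper bound to prove. The only part of the earlier argument that remains is the use of a single path, here to see that the limit is not zero.

The rescaling is a familiar device in other settings. Subtracting distances from edge costs is the reweighting used in Johnson's algorithm [5]. Its multiplicative form is a diagonal scaling of Fiedler–Pták type [6], and Akian, Bapat and Gaubert [7] use such scalings to find eigenvalue asymptotics. Conjugating a semigroup by an exponential weight is also the basis of Davies' upper bounds for heat kernels [8]. Related formulas for short times, in place of low temperatures, appear in [9], [10]. Our contribution is to apply the scaling to the theorem of [4], where it gives the exact asymptotics in one step.

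## II. COORDINATION GAMES & LOGIT DYNAMICS

Let $(V,E)$ be an undirected graph with $n$ nodes and degrees $d_i$. Each node plays either the old technology $A=-1$ or the new one $B=+1$, so the state space is $\mathcal X=\{-1,+1\}^V$. A link pays each endpoint $v_A$ if both play $A$, $v_B$ if both play $B$, and zero otherwise, where $v_B>v_A>0$. Put $h=(v_B-v_A)/(v_B+v_A)$. We choose units so that $v_A+v_B=4$, which only rescales the parameter $\beta$ below. The link $(i,j)$ then pays $1+x_ix_j+h(x_i+x_j)$.

Write $a\sim b$ if the states $a$ and $b$ differ at exactly one node. In moving from $a$ to $b$, that node gains $H(a)-H(b)$, where

$$H(x)=-\sum_{(i,j)\in E}x_ix_j-h\sum_{i\in V}d_ix_i .$$

Each node revises at the rings of its own rate one Poisson clock. It picks an action with probability proportional to $\exp(\beta\cdot\text{payoff})$. With $G(a,b)=\max\{H(b)-H(a),0\}$, the generator is therefore given, for $a\sim b$, by

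$$Q^\beta(a,b)=\frac{1}{1+e^{\beta(H(b)-H(a))}}=\frac{e^{-\beta G(a,b)}}{1+e^{-\beta|H(b)-H(a)|}}. \tag{1}$$

The other off-diagonal entries are zero and the rows sum to zero, so the diagonal entries lie in $[-n,0]$. The probability of being at $y$ at time $t$, starting from $x$, is $P_x^{t,\beta}(y)=\exp(tQ^\beta)(x,y)$.

## III. INFERRING THE FIRST MOVER

A path $w:x\to y$ is a sequence $x=w_0\sim w_1\sim\dots\sim w_k=y$ with $k\ge0$. Define its cost and the least cost by

$$W(w)=\sum_{j=1}^kG(w_{j-1},w_j),\qquad D(x,y)=\inf_{w:x\to y}W(w).$$

Since $G\ge0$ and $\mathcal X$ is finite, the infimum is attained by a loop-free path. It is unchanged if paths may pause, or if they must avoid $y$ until the last step.

**Theorem 1:** *For the dynamics (1), every $t>0$ and all $x,y\in\mathcal X$, the limit*

$$C_x^t(y)=\lim_{\beta\to\infty}e^{\beta D(x,y)}P_x^{t,\beta}(y)$$

*exists and is finite and positive. In particular,*

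$$\lim_{\beta\to\infty}\frac{-\log P_x^{t,\beta}(y)}{\beta}=\inf_{w:x\to y}W(w). \tag{2}$$

The proof is in Appendix I, and it exhibits $C_x^t(y)$ as an entry of an explicit matrix exponential. Equation (2) is Theorem 1 of [4]. The statement printed there has $x$ and $y$ interchanged on the left, while its proof and applications use the order in (2). The order matters, because reversing paths gives $D(x,y)-D(y,x)=H(y)-H(x)$.

Now let $e_i$ be the state in which only node $i$ plays $B$, and suppose that $z$ is observed at time $t$. The maximum likelihood estimates of the first mover form the set $ML^{t,\beta}(z)=\arg\max_iP_{e_i}^{t,\beta}(z)$. The shortest path estimates form the set $S(z)=\arg\min_iD(e_i,z)$.

**Corollary 1:** *For each $t>0$ and $z\in\mathcal X$, and all sufficiently large $\beta$,*

$$ML^{t,\beta}(z)\subseteq\arg\max_{i\in S(z)}C_{e_i}^t(z)\subseteq S(z).$$

The proof is in Appendix II. Containment in $S(z)$ is Corollary 1 of [4]. The middle set separates shortest path estimates whose constants differ.

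### A. Hitting times

Let $\tau_x^y$ be the first time that the chain started at $x$ visits $y$. The same rescaling sharpens Proposition 1 of [4].

**Proposition 1:** *For the dynamics (1), $t>0$ and $x\ne y$, the quantity $e^{\beta D(x,y)}P^\beta(\tau_x^y\le t)$ has a finite positive limit as $\beta\to\infty$.*

### B. Other revision rules

Theorem 1 covers the full logit model of [4]. The argument given there uses only the exponential order of the rates, and the rescaling also works under that weaker assumption.

**Proposition 2:** *Let $G$ be any nonnegative function on adjacent pairs of states. In place of (1), suppose that $Q^\beta(a,b)=e^{-\beta G(a,b)+o(\beta)}\le1$ for $a\sim b$. Then (2) holds for every $t>0$ and all $x,y\in\mathcal X$.*

Both propositions are proved in Appendix III.

### C. Example

Take the line graph $1-2-3$ and observe $z=BBB$. Each $e_i$ has a downhill path to $z$, so all three costs are zero and $S(z)=\{1,2,3\}$. The constants are then the probabilities of being at $z$ under pure best response.

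From $e_1=BAA$, that chain moves to $AAA$ or $BBA$, each at rate one. From $e_2=ABA$, it moves to $AAA$, $BBA$ or $ABB$, each at rate one. The states $BBA$ and $ABB$ move only to $BBB$, at rate one, and $AAA$ and $BBB$ are absorbing. Hence

$$C_{e_1}^t(z)=C_{e_3}^t(z)=\int_0^te^{-2u}(1-e^{u-t})\,du=\tfrac12(1-e^{-t})^2,$$

$$C_{e_2}^t(z)=2\int_0^te^{-3u}(1-e^{u-t})\,du=\tfrac{2+e^{-t}}3(1-e^{-t})^2.$$

By Corollary 1, for each $t>0$ the middle node is the unique maximum likelihood estimate once $\beta$ is large.

## IV. CONCLUSIONS

For a fixed network and observation time, the shortest path formula follows from the convergence of a rescaled generator. The triangle inequality makes the limit finite, and a shortest path makes it positive. The limiting matrix is still indexed by $2^n$ states, so efficient inference on large networks remains a separate problem.

## APPENDIX I
## PROOF OF THEOREM 1

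Fix $x$ and write $D(a)=D(x,a)$. For $a\sim b$, the triangle inequality gives

$$s(a,b):=D(a)+G(a,b)-D(b)\ge0 .$$

Let $w:x\to y$ be a shortest path, with $k$ steps. The values of $s$ along $w$ sum to $W(w)-D(y)=0$, so they all vanish.

Set $M^\beta(a,b)=e^{-\beta D(a)}Q^\beta(a,b)\,e^{\beta D(b)}$. This is a diagonal conjugate of $Q^\beta$, and $D(x)=0$, so

$$e^{\beta D(y)}P_x^{t,\beta}(y)=\exp(tM^\beta)(x,y). \tag{3}$$

By (1), the nonzero off-diagonal entries of $M^\beta$ are

$$M^\beta(a,b)=\frac{e^{-\beta s(a,b)}}{1+e^{-\beta|H(b)-H(a)|}},\qquad a\sim b .$$

These converge as $\beta\to\infty$, with limits at least $1/2$ along $w$. The diagonal entries are those of $Q^\beta$, and they converge in $[-n,0]$. Thus $M^\beta$ tends to a matrix $M$ such that $M+nI$ has nonnegative entries. By continuity of the exponential, (3) tends to

$$\exp(tM)(x,y)=e^{-nt}\exp\big(t(M+nI)\big)(x,y)\ \ge\ e^{-nt}\frac{(t/2)^k}{k!}>0,$$

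where the inequality keeps only the contribution of $w$ to the $k$th term of the series. Taking logarithms and dividing by $\beta$ gives (2). ∎

## APPENDIX II
## PROOF OF COROLLARY 1

Let $D^*=\min_iD(e_i,z)$. By Theorem 1, $e^{\beta D^*}P_{e_i}^{t,\beta}(z)$ tends to $C_{e_i}^t(z)>0$ if $i\in S(z)$, and to zero otherwise. There are finitely many nodes, so for large $\beta$ every maximizer of these quantities also maximizes their limit. ∎

## APPENDIX III
## PROOFS OF PROPOSITIONS 1 AND 2

*Proposition 1.* Replace row $y$ of $Q^\beta$ by zeros. This makes $y$ absorbing, so the $(x,y)$ entry of the semigroup becomes $P^\beta(\tau_x^y\le t)$. Repeat Appendix I with the same $D$ and a loop-free shortest path $w$. The only change is that row $y$ of $M^\beta$ and of $M$ is zero, and $w$ does not use that row. ∎

*Proposition 2.* Here we scale by the rates themselves. Let $m(b)$ be the largest product of rates along a path from $x$ to $b$. Since rates are at most one, $m(x)=1$ and the maximum can be taken over the finitely many loop-free paths. Hence $m(y)=e^{-\beta D(x,y)+o(\beta)}$.

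Put $N(a,b)=m(a)Q^\beta(a,b)/m(b)$, so that $P_x^{t,\beta}(y)/m(y)=\exp(tN)(x,y)$. The off-diagonal entries of $N$ lie in $[0,1]$ by maximality of $m(b)$. Their product along a maximizing path to $y$ is one, and that path can be chosen with $k<2^n$ steps. The matrix $N+nI$ is nonnegative with row sums at most $2n$. Writing $\exp(tN)=e^{-nt}\exp(t(N+nI))$, we get

$$e^{-nt}\frac{t^k}{k!}\le\frac{P_x^{t,\beta}(y)}{m(y)}\le e^{nt}.$$

The ratio is thus bounded away from zero and infinity uniformly in $\beta$, and (2) follows. ∎
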